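\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\NP{\mathrm{NP}}
\def\RP{\mathrm{RP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}

\title{Efficient Resilience in Collaborative Optimization:\\ Redundancy, Dimension and Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much redundancy a polynomial-time algorithm needs in order to tolerate Byzantine faults in collaborative convex optimization. There are $n$ agents with cost functions on $\R^d$, and up to $t$ of them are faulty. The costs are $k$-redundant if any $n-k$ of them determine the common minimum point. Gupta and Vaidya showed that $k=2t$ suffices when computation is free. We show that, unless $\NP=\RP$, the worst-case ratio $k/t$ needed in polynomial time grows like $\min\{d,\kappa t/n\}$, up to an arbitrarily small loss in the exponent. Here $\kappa$ is the ratio between the smoothness of a single cost and the normalized quadratic growth of any $n-k$ costs.

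Specifically, consider least-squares costs with a quadratic penalty on negative coordinates. The minimum point can be computed efficiently when $k/t\geq 1+\min\{d,64\kappa t/n\}$. For every $\epsilon>0$, approximating it is NP-hard under randomized reductions even when $k/t\geq\max\{d,\kappa t/n\}^{1-\epsilon}$. Hardness persists for a fault fraction $\kappa^{-1+\epsilon}$ under $2t$-redundancy. It also persists for a fault fraction $\max\{d,\sqrt{\kappa}\}^{-1+\epsilon}$ when any fixed fraction of the agents determines the minimum. None of these exponents can be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In collaborative optimization, each of $n$ agents holds a convex cost function $f_i:\R^d\to\R$, and the agents seek a point
\begin{align}
x^*\in\arg\min_{x\in\R^d}\ \sum_{i=1}^n f_i(x).
\end{align}
For instance, $x$ may be a vector of non-negative physical quantities, and $f_i(x)$ may measure how badly $x$ fits the readings of sensor $i$.

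Su and Vaidya~\cite{su2016} initiated the study of this problem when up to $t$ agents are Byzantine faulty and may report anything. An algorithm is called \emph{$t$-resilient} if it nevertheless minimizes the total cost of the non-faulty agents. Gupta and Vaidya~\cite{gupta2020} characterized $t$-resilience for differentiable convex costs by the property of \emph{$2t$-redundancy}. More generally, the costs have \emph{$k$-redundancy} if all sets of $n-k$ agents have the same non-empty set of common minimum points.

The algorithms that prove this characterization search through exponentially many sets of agents. Gradient filters are fast, but their guarantees require the fraction of faults to be of the order of the inverse condition number~\cite{gupta2019,liu2021}. Gupta and Vaidya point to a trade-off between the complexity of an algorithm and the properties of the costs, and illustrate it with these algorithms. We prove that such a trade-off is inherent unless $\NP=\RP$, and we locate it.

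\subsection{System architecture}

We use the server-based architecture of~\cite{gupta2020}. Every agent sends a description of a cost function to a trusted server. A non-faulty agent describes its true cost, and a faulty agent describes a cost of its choice. The server thus has complete information, and its only scarce resource is time. We assume $t\geq1$.

To speak of running time, we fix a format for the descriptions. A \emph{penalized least-squares cost} is a function
\begin{align}
f(x)=\sum_{l}c_l\,\big(\langle a_l,x\rangle-b_l\big)^2+\norm{x_-}^2, \label{eqn:format}
\end{align}
given by a finite list of rational data $(a_l,b_l,c_l)$ with $c_l>0$. Here $x_-$ is the coordinate-wise minimum of $x$ and $0$, and $\norm{\cdot}$ is the Euclidean norm. Such a function is convex and non-negative, and its gradient is Lipschitz continuous. The server replaces a missing or malformed report by $\norm{x_-}^2$.

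\subsection{Efficient resilience in collaborative optimization}
\label{sub:def}

We need a quantitative form of redundancy. As in~\cite{gupta2020}, it is a property of the true costs of all $n$ agents.\\

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{definition}[$(k,\kappa)$-redundancy]
\label{def:red}
Let $L,\mu>0$, $\kappa=L/\mu$ and $k<n$. The true costs $f_1,\dots,f_n$ have \emph{$(k,\kappa)$-redundancy} if they are convex, have $L$-Lipschitz gradients, share a minimum point $x^*$, and satisfy
\begin{align}
\frac1n\sum_{i\in T}\big(f_i(x)-f_i(x^*)\big)\ \geq\ \frac{\mu}{2}\,\norm{x-x^*}^2 \label{eqn:growth}
\end{align}
for every $x\in\R^d$ and every set $T$ of at least $n-k$ agents.
\end{definition}
\end{minipage}}\\[1em]

This property implies $k$-redundancy. It also implies $(k',\kappa)$-redundancy for all $k'\leq k$. When $k\geq 2t$, the exhaustive algorithm of~\cite{gupta2020} therefore returns $x^*$.\\

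\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{definition}[Efficient $t$-resilience]
\label{def:eff}
Consider a possibly randomized algorithm that receives the reports, the numbers $t,k,L,\mu$, a bound $R\geq\norm{x^*}$ and a tolerance $\alpha>0$. It is \emph{efficiently $t$-resilient} on a class of instances if, on each instance in the class, it outputs a point within distance $\alpha$ of $x^*$ with probability at least $2/3$, in time polynomial in $\kappa$ and the bit length of its input.
\end{definition}
\end{minipage}}\\[1em]

The table lists our results for penalized least-squares costs with $(k,\kappa)$-redundancy. In the last column, $\epsilon>0$ is any fixed number and we assume $\NP\neq\RP$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Redundancy & Efficient when & Not efficient even when\\ \hline
general $k\geq 2t$ & $k/t\geq 1+\min\{d,\,64\kappa t/n\}$ & $k/t\geq\max\{d,\,\kappa t/n\}^{1-\epsilon}$\\
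$k=\lfloor n/2\rfloor$ & $t/n\leq \frac1{16}\min\{d,\sqrt\kappa\}^{-1}$ & $t/n\leq\max\{d,\sqrt\kappa\}^{-1+\epsilon}$\\
$k=2t$ & $t/n\leq \frac1{64}\kappa^{-1}$ & $t/n\leq\kappa^{-1+\epsilon}$
\end{tabular}
\end{center}

The last column is our main contribution. The second row shows how large the gap between information and computation is. There, an unbounded server tolerates about $n/4$ faults, whereas an efficient one fails at a polynomially small fraction. The last row shows that the order $1/\kappa$ attained by simple gradient filters cannot be improved by a power of $\kappa$, by any polynomial-time method.

\subsection{Prior Work}

Liu, Gupta and Vaidya, 2021~\cite{liu2021} extended the characterization in~\cite{gupta2020} to approximate redundancy. Their general algorithm also enumerates sets of agents. Allouah et al., 2023~\cite{allouah2023} proved a breakdown point $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity, where $B^2$ may be of the order of the condition number. Their bound rests on indistinguishable executions with different answers. Such executions do not exist under $2t$-redundancy, so the obstacle we identify is of a different kind.

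For linear sensors, redundancy is known as sparse observability. Mao et al., 2021~\cite{mao2021} showed that secure state reconstruction is NP-hard and that testing sparse observability is coNP-complete. Their hardness proof for reconstruction does not promise sparse observability. The inapproximability results of Arora et al.~\cite{arora1997} and of Amaldi and Kann~\cite{amaldi1998} for the number of violated linear relations carry no such promise either. Hardt and Moitra~\cite{hardt2013} gave evidence of a conflict between robustness and efficiency in subspace recovery, under the Small Set Expansion hypothesis.

In coding theory, $2t$-redundancy corresponds to decoding below half the minimum distance, which Vardy~\cite{vardy1997} conjectured to be NP-hard. Kudria and Luo, 2026~\cite{kudria2026} recently proved hardness in that regime for lattices and binary linear codes. We instead consider convex costs over the reals, and determine the exponents of the dimension and the condition number at which hardness ends. Work related to our proof technique is discussed in Section~\ref{sub:prior}.\\

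{\bf Outline of the report:} Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:easy} gives the two matching algorithms. Section~\ref{sec:sum} summarizes the results and their limits.

\section{The Case of Limited Redundancy}
\label{sec:hard}

This section proves our main result, Theorem~\ref{thm:hard}. From a Boolean formula with one satisfying assignment, we build a linear system with a very sparse $0/1$ solution $x^*$ that encodes the assignment. We show that the system, non-negativity, and the values of $x^*$ outside any moderately large set of coordinates determine $x^*$ in a numerically stable way. Every agent knows the system and measures a few coordinates of $x^*$. Almost all agents measure only zeros. The remaining ones are faulty and report zeros as well. The reports can therefore be written down without knowing the assignment.

We establish the required properties in three lemmas before stating the theorem. Throughout, $r\geq2$ is a fixed integer, and the number $m$ of Boolean variables is sufficiently large in terms of all fixed parameters.

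\subsection{Labels}

Let $B$ and $q$ be the powers of two with $m^r\leq B<2m^r$ and $4m^2rB\leq q<8m^2rB$. Define
\[
K=B^r,\qquad G=\F_q^{\,r},\qquad \Lambda=\{1,\dots,m\}\times\F_q\times G,\qquad Q=|\Lambda|,\qquad w=mq.
\]
Elements of $\Lambda$ are called \emph{labels}. Suppose we are given vectors $z_{\sigma,j}\in G$ for $\sigma\in\F_q$ and $1\leq j\leq m$. The \emph{$\sigma$-label} of a binary string $s=s_1\cdots s_j$, where $1\leq j\leq m$, is
\[
\Big(j,\ \sigma,\ \sum_{l\leq j}s_l\,z_{\sigma,l}\Big).
\]
Thus a string has $q$ labels. The non-empty prefixes of a string of length $m$ have $w$ labels in total.

\begin{lemma}
\label{lem:labels}
Vectors $z_{\sigma,j}$ with the following property can be computed in time polynomial in $m$. For every $Y\subseteq\Lambda$ with $|Y|\leq K$ and every $j$, fewer than $K$ strings of length $j$ have more than $q/(2m)$ of their labels in $Y$.
\end{lemma}

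Appendix~\ref{app:labels} derives the lemma from the expander graphs of Guruswami, Umans and Vadhan~\cite{guv2009}. We fix such vectors.

\subsection{A flow gadget}

Let $\psi$ be a CNF formula with $m$ variables and at most $3m$ clauses. We use the following automata. Each starts in state $0$ and reads a string of $m$ bits from left to right.
\begin{itemize}
\item For $\sigma\in\F_q$, automaton $\sigma$ has state set $G$. On reading bit $b$ at position $j$, it adds $b\,z_{\sigma,j}$ to its state.
\item For a clause $c$, automaton $c$ has state set $\{0,1\}$. It moves permanently to state $1$ when it reads a bit that satisfies $c$.
\end{itemize}

For each automaton $a$ and each prime $p$ among the first $2m^2K^2$ primes, we form a layered \emph{network} $(p,a)$. Its vertices are the triples $(j,\beta,g)$, where $0\leq j\leq m$, $\beta$ is a residue modulo $p$, and $g$ is a state of $a$. For $1\le j\le m$ and $b\in\{0,1\}$, an edge with bit $b$ leads from $(j-1,\beta,g)$ to $(j,2\beta+b,g')$, where $g'$ is the next state of $a$. A string $s$ traces a path from $(0,0,0)$. The path ends at a vertex whose residue is the binary value of $s$ modulo $p$.

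The \emph{gadget} for $\psi$ has the following real variables:
\begin{itemize}[nosep]
\item an \emph{input} $\lambda$, and an \emph{output} $y_\ell$ for each $\ell\in\Lambda$;
\item a variable for each edge, and a variable $v_{p,a}(j,\beta,g)$ for each vertex, of each network;
\item a variable $M_p(j,\beta)$ for each $p$, $j$ and $\beta$.
\end{itemize}
Its equations, imposed for all values of the indices, are as follows.
\begin{enumerate}[label=(G\arabic*)]
\item In layer $0$ of each network, the variable of $(0,0,0)$ equals $\lambda$ and the other vertex variables equal $0$. A vertex variable in a layer $j<m$ equals the sum over its outgoing edges. A vertex variable in a layer $j>0$ equals the sum over its incoming edges.
\item $\sum_g v_{p,a}(j,\beta,g)=M_p(j,\beta)$.
\item $\sum_\beta v_{p,\sigma}(j,\beta,g)=y_{(j,\sigma,g)}$ for $\sigma\in\F_q$ and $j\geq1$.
\item $v_{p,c}(m,\beta,0)=0$ for each clause $c$.
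\end{enumerate}
Let $W$ be the number of variables plus the number of equations. It is polynomial in $m$, with an exponent that depends only on $r$.

A satisfying assignment $\xi$ of $\psi$ gives a $0/1$ solution of the gadget. We set $\lambda=1$ and send one unit along the path of $\xi$ in every network. The outputs equal to $1$ are then the $w$ labels of the prefixes of $\xi$. We call this the \emph{solution of $\xi$}.

The next lemma is the core of the proof. It says that for an unsatisfiable formula the outputs cannot be concentrated on $K$ labels. It is essential that the loss $A$ does not depend on $K$ or $W$. The \emph{residual} of an equation is the absolute difference of its two sides.

\begin{lemma}
\label{lem:gadget}
Suppose that $\psi$ is unsatisfiable. Give the variables of the gadget any non-negative values, and let $\nu$ be the sum of the residuals. Then for every $Y\subseteq\Lambda$ with $|Y|\leq K$,
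\[
\lambda\ \leq\ A\,\Big(\nu+\sum_{\ell\notin Y}y_\ell\Big),\qquad\text{where } A=100m^3.
\]
\end{lemma}

\begin{proof}
Let $\pi=\sum_{\ell\notin Y}y_\ell$, $\theta=\pi+4\nu$ and $\eta=1/(2m)$.\\

{\bf Part I: Choice of a prime.} Call the empty string \emph{alive}. For $1\leq j\leq m$, let $\C_j$ consist of the one-bit extensions of the alive strings of length $j-1$. A member of $\C_j$ is alive if more than $\eta q$ of its labels lie in $Y$, and is \emph{dead} otherwise. Let $\A_j$ and $\D_j$ be the sets of alive and dead strings of length $j$. By Lemma~\ref{lem:labels}, $|\C_j|\leq2K$.

Fewer than $2mK^2$ pairs of distinct strings lie in a common set $\C_j$. The binary values of such a pair differ by a non-zero integer of magnitude below $2^m$, which has at most $m$ prime factors. Hence one of our primes $p$ divides none of these differences. We fix this $p$. The strings in $\C_j$ then have distinct residues, so they reach distinct vertices in each network $(p,a)$.

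For a string $s$ of length $j$ and residue $\beta$, let $v_a(s)$ be the variable of the vertex it reaches in network $(p,a)$, and let $M(s)=M_p(j,\beta)$. For a set $U$ of strings, write $v_a(U)$ and $M(U)$ for the corresponding sums. Define
\[
J_a(j)=\lambda+\nu-v_a(\A_j).
\]
This measures the flow in layer $j$ that is not on an alive string. By (G1), $J_a(0)\leq2\nu$.\\

{\bf Part II: Conservation of flow.} The edges leaving the vertices of $\A_{j-1}$ enter the vertices of $\C_j$. As all variables are non-negative, (G1) gives
\begin{align}
v_a(\C_j)\ \geq\ v_a(\A_{j-1})-\nu\ =\ \lambda-J_a(j-1). \label{eqn:cand}
\end{align}
Since $\C_j$ is the disjoint union of $\A_j$ and $\D_j$, we obtain
\begin{align}
J_a(j)\ \leq\ J_a(j-1)+v_a(\D_j)+\nu. \label{eqn:junk}
\end{align}

Summing (G1) over successive layers shows that the vertex variables in any layer of a network add up to at most $\lambda+\nu$. By~\eqref{eqn:cand}, the vertices of layer $j$ that are not reached by $\C_j$ therefore carry at most $J_a(j-1)+\nu$ in total. Now sum (G2) over the residues of a set $U\subseteq\C_j$. The vertices that appear are those of $U$, together with vertices not reached by $\C_j$. Hence
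\begin{align}
v_a(U)-\nu\ \leq\ M(U)\ \leq\ v_a(U)+J_a(j-1)+2\nu\qquad\text{for all } U\subseteq\C_j. \label{eqn:transfer}
\end{align}

{\bf Part III: Dead strings carry little flow.} For $\sigma\in\F_q$, let $U_\sigma$ be the set of strings in $\D_j$ whose $\sigma$-label is in $Y$. By (G3), $v_\sigma(\D_j\setminus U_\sigma)\leq\pi+\nu$. By~\eqref{eqn:transfer}, $v_\sigma(U_\sigma)\leq M(U_\sigma)+\nu$. A dead string belongs to at most $\eta q$ of the sets $U_\sigma$. Therefore,
\begin{align}
\frac1q\sum_{\sigma}v_\sigma(\D_j)\ \leq\ \eta\,M(\D_j)+\pi+2\nu. \label{eqn:dead}
\end{align}

Let $J(j)=\frac1q\sum_\sigma J_\sigma(j)$. Average~\eqref{eqn:junk}, and the upper bound in~\eqref{eqn:transfer} for $U=\D_j$, over $a=\sigma$. By~\eqref{eqn:dead}, both $J(j)$ and $M(\D_j)$ are at most $J(j-1)+\theta+\eta M(\D_j)$. Solving first for $M(\D_j)$ gives
\[
\max\{J(j),\,M(\D_j)\}\ \leq\ \frac{J(j-1)+\theta}{1-\eta}.
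\]
We have $J(0)\leq\theta$ and $(1-\eta)^m\geq1/2$. By induction, both quantities are at most $(j+1)\theta(1-\eta)^{-j}\leq4m\theta$.

Now let $a$ be any automaton, possibly that of a clause. By~\eqref{eqn:transfer}, $v_a(\D_j)\leq4m\theta+\nu$. Substituting this in~\eqref{eqn:junk} yields
\begin{align}
J_a(j)\ \leq\ 2\nu+m(4m\theta+2\nu)\ \leq\ 5m^2\theta\qquad\text{for all } j\leq m. \label{eqn:allJ}
\end{align}

{\bf Part IV: The last layer.} Every string in $\A_m$ violates some clause. Partition $\A_m$ into sets $U_c$ such that the strings in $U_c$ violate clause $c$. By (G4), $v_c(U_c)\leq\nu$. Then~\eqref{eqn:transfer} and~\eqref{eqn:allJ} give $M(U_c)\leq 5m^2\theta+3\nu\leq6m^2\theta$. There are at most $3m$ clauses, so $M(\A_m)\leq18m^3\theta$. Finally, for any automaton $a$,
\[
\lambda=J_a(m)+v_a(\A_m)-\nu\ \leq\ J_a(m)+M(\A_m)\ \leq\ 23m^3\theta\ \leq\ A(\pi+\nu).\qedhere
\]
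\end{proof}

\subsection{A linear system with a stable sparse solution}

A single gadget has far more than $K$ variables. We make this overhead negligible by arranging gadgets in trees. Fix an integer $h$, depending only on $r$, such that $W\leq m^h$. Put
\[
N=K^h,\qquad \Theta=m^{6rh}.
\]
For large $m$ we have $A\leq m^4$, $2w\leq m^{r+4}$ and $Q/K=w(q/B)^r\leq m^{4r+4}$. Also $N\geq m^{r^2h}$. Hence
\begin{align}
\max\big\{m,\ h,\ W,\ A^h,\ (2w)^h,\ (Q/K)^h\big\}\ \leq\ \Theta\ \leq\ N^{6/r}. \label{eqn:theta}
\end{align}
We write $X\lesssim X'$ if $X\leq\Theta^{C}X'$ for an \emph{absolute} constant $C$. In particular, $C$ does not depend on $r$ or $h$. For large $r$, the hidden factor is thus a small power of $N$.

Let $\varphi$ be a CNF formula with $m$ variables and at most $2m$ clauses. For $1\leq j\leq m$ and $b\in\{0,1\}$, let $\psi_{j,b}$ be $\varphi$ together with the unit clause that sets variable $j$ to $b$. \emph{Tree $(j,b)$} has its own variable $y_\tau$ for every sequence $\tau$ of at most $h$ labels. For each $\tau$ of length less than $h$, it has a fresh copy of the gadget for $\psi_{j,b}$, with input $y_\tau$ and outputs $y_{\tau\ell}$, $\ell\in\Lambda$. The sequences of length $h$ are its \emph{leaves}. The variable of the empty sequence is denoted by $\lambda_{j,b}$.

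All gadgets contain the same number of networks. Let $\Omega$ be this number multiplied by $m(1+w+\dots+w^{h-1})$. We link the $2m$ trees by two more families of equations.
\begin{enumerate}[label=(R\arabic*)]
\item $\lambda_{j,0}+\lambda_{j,1}=1$ for each $j$.
\item For each $j$ and $b$, the variables of all edges with bit $b$ that enter layer $j$, taken over all networks of all trees, add up to $\Omega\,\lambda_{j,b}$.
\end{enumerate}
Write the whole system as $Ex=e$ with $x\in\R^d$. It can be built in time polynomial in $m$.

Each tree has $Q^h$ leaves and at most $Q^h$ gadgets. So $N\leq d\lesssim N$, and $E$ has $\lesssim N$ rows. A variable belongs to at most two gadgets, and $\Omega\lesssim1$. Hence every column of $E$ has $\ell_1$-norm $\lesssim1$, and every row has $\ell_1$-norm $\lesssim N$. The square of the spectral norm is at most the product of these two bounds, so
\begin{align}
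\norm{E}^2\lesssim N. \label{eqn:spectral}
\end{align}

Suppose now that $\varphi$ has exactly one satisfying assignment $\xi$. Call a gadget \emph{active} if it lies in a tree $(j,\xi_j)$, at a sequence consisting only of labels of prefixes of $\xi$. Define $x^*\in\{0,1\}^d$ by giving every active gadget the solution of $\xi$, and setting all remaining variables to zero. Exactly $\Omega$ networks lie in active gadgets, so $Ex^*=e$. The coordinate $\lambda_{j,1}$ of $x^*$ equals $\xi_j$. Moreover,
\begin{align}
|\supp x^*|\ \leq\ \zeta:=m\,w^hW\ \lesssim\ 1. \label{eqn:support}
\end{align}
For a set $Z$ of coordinates, $x_Z$ denotes the restriction of $x$ to $Z$, and $Z^c$ is the complement of $Z$.

\begin{lemma}
\label{lem:stable}
Suppose that $\varphi$ has exactly one satisfying assignment. For every set $Z$ of fewer than $N$ coordinates and every $x\in\R^d$,
\[
\norm{x-x^*}_1\ \lesssim\ \norm{Ex-e}_1+\norm{x_-}_1+\norm{(x-x^*)_{Z^c}}_1.
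\]
\end{lemma}

\begin{proof}
Replacing $x$ by $x-x_-$ changes each term by $\lesssim\norm{x_-}_1$, by the bound on the columns of $E$. So we may assume $x\geq0$. Let $\nu=\norm{Ex-e}_1$ and $\pi=\norm{(x-x^*)_{Z^c}}_1$.\\

{\bf Part I: The roots are almost correct.} Consider a tree $(j,b)$ with $b\neq\xi_j$. Its formula is unsatisfiable, and $x^*$ vanishes on it. Call a sequence $\tau$ \emph{light} if fewer than $K^{h-|\tau|}$ of the leaves that extend $\tau$ have their variable in $Z$. The empty sequence is light. A leaf is light exactly when its variable is outside $Z$.

If $\tau$ is light and is not a leaf, then fewer than $K$ of the sequences $\tau\ell$ are not light. Apply Lemma~\ref{lem:gadget} with $Y$ the set of these labels $\ell$. We get
\[
y_\tau\ \leq\ A\Big(\nu_\tau+\sum_{\ell:\ \tau\ell\text{ light}}y_{\tau\ell}\Big),
\]
where $\nu_\tau$ is the sum of the residuals in the gadget at $\tau$. Applying this inequality at depths $0,\dots,h-1$ gives $\lambda_{j,b}\leq A^h(\nu+\pi)\lesssim\nu+\pi$. By (R1), also $|\lambda_{j,\xi_j}-1|\lesssim\nu+\pi$.

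Call an edge that enters layer $j$ \emph{wrong} if its bit differs from $\xi_j$. Let $\omega$ be the sum of the variables of all wrong edges. By (R2), $\omega\lesssim\nu+\pi$.\\

{\bf Part II: All variables are almost correct.} Let $\Delta=x-x^*$. For the gadget at a sequence $\tau$ in any tree, let $\omega_\tau$ be its share of $\omega$, and put
\[
\rho_\tau=|\Delta(y_\tau)|+2\omega_\tau+\nu_\tau.
\]
Consider one network in this gadget. Every vertex outside the last layer has two outgoing edges. One of them is wrong, and $x^*$ vanishes on it. By (G1), the value of $\Delta$ on the other edge equals its value on the vertex minus the variable of the wrong edge, up to a residual.

Thus, in passing from a layer of vertices to its outgoing edges, the $\ell_1$-norm of $\Delta$ grows by at most twice the wrong flow plus the residuals involved. In passing from these edges to the next layer, it grows by at most the residuals involved. Each wrong edge and each residual is used only once. Therefore $\Delta$ has $\ell_1$-norm at most $\rho_\tau$ on every layer of vertices or edges.

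By (G2) and (G3), $|\Delta|\leq2\rho_\tau$ on every variable of the gadget. Using (G3) for one prime and each of the $w$ pairs $(j,\sigma)$, we also get
\[
\sum_{\ell\in\Lambda}|\Delta(y_{\tau\ell})|\ \leq\ w\rho_\tau+\nu_\tau\ \leq\ 2w\rho_\tau.
\]
Let $P_l$ be the sum of $\rho_\tau$ over all gadgets at depth $l$ in all trees. Part I gives $P_0\lesssim\nu+\pi$, and the last inequality gives $P_{l+1}\leq2wP_l+2\omega+\nu$. By~\eqref{eqn:theta}, $P_l\lesssim\nu+\pi$ for all $l<h$. Hence $\norm{\Delta}_1\leq2W\sum_{l<h}P_l\lesssim\nu+\pi$.
\end{proof}

\subsection{Hardness of efficient $t$-resilience}

We use the following form of the theorem of Valiant and Vazirani~\cite{vv1986}. Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one. Then $\NP=\RP$.

\begin{theorem}
\label{thm:hard}
Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. Consider instances with penalized least-squares costs, $(k,\kappa)$-redundancy, $k\geq2t$, and at most $t$ faulty agents. Unless $\NP=\RP$, there is no efficiently $t$-resilient algorithm for any one of the following classes of such instances:
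\begin{enumerate}[label=(\alph*)]
\item those with $k/t\geq\max\{d,\,\kappa t/n\}^{1-\epsilon}$;
\item those with $k=\lfloor(1-\delta)n\rfloor$ and $t/n\leq\max\{d,\sqrt\kappa\}^{-1+\epsilon}$;
\item those with $k=2t$ and $t/n\leq\kappa^{-1+\epsilon}$.
\end{enumerate}
This remains true if the tolerance is $\alpha=1/4$, the point $x^*$ lies in $\{0,1\}^d$, and the average cost of the non-faulty agents is $\mu$-strongly convex.
\end{theorem}

\begin{proof}
Let $\varphi$ have exactly one satisfying assignment $\xi$. By adding variables that are fixed by unit clauses, we may assume that $m$ is large and that $\varphi$ has at most $2m$ clauses. In particular, $1/\delta\leq\Theta$. Build the system $Ex=e$, for a constant $r$ that is chosen below.\\

{\bf The agents.} Let
\[
n_0=\lceil2d/\delta\rceil,\qquad k=\lfloor(1-\delta)n_0\rfloor,\qquad D=\lceil2n_0/N\rceil,\qquad t=\lceil100\,\zeta\,(1+n_0D/d)\rceil.
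\]
Then $N\leq k\leq n_0\lesssim N$ and $t\lesssim1$. Taking $r$ large, we have $\zeta\leq t<N/2$. Let $n\geq n_0$ be any number of agents that is polynomial in $m$. We give each agent $i$ a set $I_i$ of coordinates.
\begin{itemize}[nosep]
\item For $i\leq d$, let $I_i=\{i\}$.
\item For $d<i\leq n_0$, let $I_i$ consist of $D$ independent uniformly random coordinates.
\item For $i>n_0$, let $I_i=\emptyset$.
\end{itemize}

Fix $d$ agents of the second kind, and fix $N$ coordinates. The probability that these agents miss all these coordinates is $(1-N/d)^{Dd}\leq \exp(-2n_0)$. There are at most $4^{n_0}$ such choices. So, with probability at least $0.99$, any $d$ agents of the second kind leave fewer than $N$ coordinates uncovered.

By~\eqref{eqn:support}, the expected number of sets $I_i$ that meet $\supp x^*$ is at most $\zeta(1+n_0D/d)$. With probability at least $0.99$, this number is at most $t$. We assume from now on that both events hold.

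Let $\Phi(x)=\frac1d\norm{Ex-e}^2+\norm{x_-}^2$. The true cost and the reported cost of agent $i$ are, respectively,
\[
f_i(x)=\Phi(x)+\norm{(x-x^*)_{I_i}}^2\qquad\text{and}\qquad \tilde f_i(x)=\Phi(x)+\norm{x_{I_i}}^2.
\]
Both have the form~\eqref{eqn:format}. They differ only if $I_i$ meets $\supp x^*$, and we declare those agents faulty. We also declare further agents of the second kind faulty, until there are exactly $t$ faulty agents. The reports are computed from $\varphi$ without knowledge of $\xi$.\\

{\bf Redundancy.} Every $f_i$ is non-negative and vanishes at $x^*$. Its gradient is Lipschitz with constant $2\norm{E}^2/d+4$, which is $\lesssim1$ by~\eqref{eqn:spectral}.

Let $T$ be a set of at least $n-k$ agents. It contains at least $n_0-k\geq2d$ of the first $n_0$ agents, and so at least $d$ agents of the second kind. Hence the set $Z$ of coordinates outside $\bigcup_{i\in T}I_i$ has fewer than $N$ elements, and
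\[
\sum_{i\in T}f_i(x)\ \geq\ \norm{Ex-e}^2+\norm{x_-}^2+\norm{(x-x^*)_{Z^c}}^2.
\]
The three vectors on the right have $\lesssim N$ entries in total. Lemma~\ref{lem:stable} and the Cauchy--Schwarz inequality give
\begin{align}
\norm{x-x^*}^2\ \leq\ \norm{x-x^*}_1^2\ \lesssim\ N\sum_{i\in T}f_i(x). \label{eqn:qg}
\end{align}

{\bf Strong convexity.} Let $Z=\supp x^*$. At least $d$ agents are non-faulty, including every agent $i\leq d$ with $i\notin Z$. The sum of the non-faulty costs is thus a convex function plus the quadratic function $\norm{Ex-e}^2+\norm{x_{Z^c}}^2$.

Take any $v\in\R^d$, and let $v'$ agree with $v$ on $Z$ and vanish elsewhere. The point $x^*+\gamma v'$ is non-negative for small $\gamma>0$. Applying Lemma~\ref{lem:stable} to this point, and then the bound on the columns of $E$, we get
\[
\norm{v'}_1\ \lesssim\ \norm{Ev'}_1\ \lesssim\ \norm{Ev}_1+\norm{v_{Z^c}}_1.
\]
Therefore,
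\begin{align}
\norm{v}^2\ \lesssim\ N\big(\norm{Ev}^2+\norm{v_{Z^c}}^2\big). \label{eqn:sc}
\end{align}

Set $L=\Theta^{C_1}$ and $\mu=1/(\Theta^{C_1}nN)$ for a sufficiently large absolute integer $C_1$. By~\eqref{eqn:qg}, the true costs have $(k,\kappa)$-redundancy with
\[
\kappa=\Theta^{2C_1}\,nN.
\]
By~\eqref{eqn:sc}, the average non-faulty cost is $\mu$-strongly convex. We may take $R=d$.\\

{\bf The three classes.} We have $t\lesssim1$ and $\max\{d,\kappa t/n\}\lesssim N$. If $n=n_0$, then also $\sqrt\kappa\lesssim N$. By~\eqref{eqn:theta}, we can choose $r$, depending only on $\epsilon$, so that the hidden factors in these three bounds are at most $N^{\epsilon/2}$. Then
\[
\frac nt\ \geq\ \frac kt\ \geq\ N^{1-\epsilon/2}\ \geq\ \big(N^{1+\epsilon/2}\big)^{1-\epsilon}.
\]
So the instance is in class (a) for every admissible $n$, and it is in class (b) for $n=n_0$.

For class (c), take $n=n_0^{\lceil2/\epsilon\rceil}$. Then $\kappa t/n\leq N^2\leq n^\epsilon\leq\kappa^\epsilon$. As $k\geq2t$, the costs also have $(2t,\kappa)$-redundancy, and we give the algorithm $2t$ in place of $k$.

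In each case, $\kappa$ and the input length are polynomial in $m$. Run the supposed algorithm with $\alpha=1/4$, and stop it if it exceeds its time bound. With probability at least $0.98\cdot\frac23>\frac12$, rounding the coordinates $\lambda_{j,1}$ of its output gives $\xi$. Hence $\NP=\RP$.
\end{proof}

Since $n$ may be any fixed power of $n_0$ in class (a), the hardness covers the intermediate levels of redundancy $k\approx n^{\rho}$, $0<\rho\leq1$, as well.

\subsection{Weak resilience}

For costs without redundancy, Gupta and Vaidya~\cite{gupta2020} introduced a weaker goal. Let $H$ be the set of non-faulty agents. An algorithm is \emph{$(u,t)$-weak resilient} if its output $\widehat x$ satisfies
\[
\sum_{i\in\widehat H}f_i(\widehat x)\leq\min_x\sum_{i\in H}f_i(x)
\]
for some $\widehat H\subseteq H$ with $|\widehat H|\geq|H|-u$. For non-negative costs and $n>2t$, their exhaustive search achieves $u=t$.

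\begin{corollary}
Fix $\epsilon,\delta\in(0,1)$. Unless $\NP=\RP$, no polynomial-time algorithm is $(\lfloor(1-\delta)n\rfloor,t)$-weak resilient for all penalized least-squares instances with $t/n\leq d^{-1+\epsilon}$.
\end{corollary}

\begin{proof}
Use the instances built for class (b), with $\delta/2$ in place of $\delta$. For $u=\lfloor(1-\delta)n\rfloor$ and large $m$, we have $t+u\leq k$. The minimum total cost of the non-faulty agents is zero. So $f_i(\widehat x)=0$ for at least $n-k$ agents, and~\eqref{eqn:growth} gives $\widehat x=x^*$. This reveals $\xi$.
\end{proof}

\subsection{Prior work on the proof technique}
\label{sub:prior}

Trying many hash functions so that one is injective on an unknown small set is the idea behind color-coding~\cite{ayz1995}. Marx~\cite{marx2013} used perfect hashing to prove parameterized inapproximability of the minimum-weight satisfying assignment of a monotone circuit; see~\cite{cmv2023,glrz2026} for later work on that problem. Umans~\cite{umans1999} used dispersers to widen gaps in related minimization problems. Composing a gap instance with itself is also standard~\cite{abmp2001}.

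Those arguments track which variables are non-zero. To control a condition number we must also track their magnitudes, and a constant-factor loss per layer would make $\kappa$ exponential. In Lemma~\ref{lem:gadget}, the coupled flows lose only a factor $1/(1-\frac1{2m})$ per layer. Lemma~\ref{lem:stable} then turns this bound for unsatisfiable formulas into the redundancy promise for a satisfiable one.

\section{The Case of Ample Redundancy}
\label{sec:easy}

We now show that the exponents in Theorem~\ref{thm:hard} are optimal. Both algorithms adapt known ideas. The first clips gradients, as in~\cite{gupta2019,karimireddy2021}. The second removes small conflicting groups found through Helly's theorem, as in~\cite{amaldi1998}.

\subsection{Gradient-descent based algorithm}

This algorithm works for all costs that satisfy Definition~\ref{def:red}, and it uses only gradients. Let $\gamma=(k-t)/(32\kappa n)$. The server starts at $x=0$ and repeats the following phase until $R\leq\alpha$.
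\begin{itemize}
\item\textit{Step 1}: Set $\chi=R\sqrt{L\mu n/(k-t)}$.
\item\textit{Step 2}: For $\lceil6/\gamma\rceil$ rounds, obtain a reported gradient $g_i$ at $x$ from each agent $i$, and update
\[
x\leftarrow x-\frac{\gamma}{\mu n}\sum_{i=1}^n\frac{\chi\,g_i}{\max\{\chi,\norm{g_i}\}}.
\]
\item\textit{Step 3}: Replace $R$ by $R/2$.
\end{itemize}

\begin{theorem}
\label{thm:clip}
Suppose that the true costs have $(k,\kappa)$-redundancy with $k\geq t+64\kappa t^2/n$, and that at most $t$ agents are faulty. Given $L$, $\mu$ and $R\geq\norm{x^*}$, the algorithm reaches distance at most $\alpha$ from $x^*$ in $O\big(\frac{\kappa n}{k-t}\log(2+R/\alpha)\big)$ rounds.
\end{theorem}

\begin{proof}
It suffices to show that a phase that starts within distance $R$ of $x^*$ ends within distance $R/2$. Consider a round with $\rho:=\norm{x-x^*}\leq R$. Let $g$ be the sum of the clipped vectors. For a non-faulty agent $i$, convexity and co-coercivity give
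\[
\langle g_i,x-x^*\rangle\ \geq\ \max\big\{f_i(x)-f_i(x^*),\ \norm{g_i}^2/L\big\}\ \geq\ 0.
\]

Suppose that more than $k-t$ non-faulty agents have $\norm{g_i}>\chi$. Each of them contributes at least $\chi^2/L$ to $\langle g,x-x^*\rangle$, for a total of at least $\mu nR^2$. Otherwise, at least $n-k$ non-faulty gradients are not clipped, and by~\eqref{eqn:growth} they contribute at least $\mu n\rho^2/2$. The faulty agents contribute at least $-t\chi\rho$, and the hypothesis on $k$ gives $t\chi\leq\mu nR/8$. In both cases,
\[
\frac{2}{\mu n}\langle g,x-x^*\rangle\ \geq\ \rho^2-\frac{R\rho}{4}\ \geq\ \frac{\rho^2}{2}-\frac{R^2}{32}.
\]
The squared length of the step is at most $\gamma^2\chi^2/\mu^2=\gamma R^2/32$. The new distance $\rho'$ therefore satisfies
\begin{align}
\rho'^2\ \leq\ \Big(1-\frac\gamma2\Big)\rho^2+\frac\gamma2\cdot\frac{R^2}{8}. \label{eqn:contract}
\end{align}
Smoothness and~\eqref{eqn:growth} imply $\kappa\geq1$, so $\gamma<1$. Thus $\rho\leq R$ holds throughout the phase. At its end, $\rho^2\leq(\exp(-3)+1/8)R^2<R^2/4$.
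\end{proof}

The conclusion survives an additional error of $\gamma R^2/100$ in~\eqref{eqn:contract}. So each iterate may be rounded to polynomially many bits. For costs of the form~\eqref{eqn:format}, the algorithm is therefore efficient in the sense of Definition~\ref{def:eff}.

\subsection{Elimination based algorithm}

\begin{theorem}
\label{thm:helly}
Suppose that the true costs are penalized least-squares costs with $(k,\kappa)$-redundancy, that $k\geq(d+1)t$, and that at most $t$ agents are faulty. Then $x^*$ can be computed exactly in time polynomial in the length of the reports.
\end{theorem}

\begin{proof}
Let $X_i$ be the set of minimum points of the cost reported by agent $i$. Since $\norm{x_-}^2=\min_{v\geq0}\norm{x-v}^2$, minimizing~\eqref{eqn:format} is a convex quadratic program in $(x,v)$. It can be solved exactly in polynomial time~\cite{ktk1980}. By strict convexity, the numbers $\langle a_l,x\rangle$ and the vector $x-v$ are the same at all its optimal solutions. Fixing these values describes $X_i$ as a non-empty polyhedron.

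While the sets $X_i$ of the remaining agents have empty intersection, the server finds an inclusion-minimal subfamily with empty intersection, using linear programming. It removes the agents of that subfamily. At the end, it outputs a common point of the remaining sets.

By Helly's theorem, each removed subfamily has at most $d+1$ members. One of them is faulty, because all non-faulty sets contain $x^*$. So at most $dt$ non-faulty agents are removed, and at least $n-(d+1)t\geq n-k$ of them remain. By~\eqref{eqn:growth}, their only common minimum point is $x^*$.
\end{proof}

Theorems~\ref{thm:clip} and~\ref{thm:helly} give the first efficient entry in the table of Section~\ref{sub:def}. The other two follow by substituting $k=\lfloor n/2\rfloor\geq n/3$ and $k=2t$.

\section{Summary of the Results}
\label{sec:sum}

For penalized least-squares costs with $(k,\kappa)$-redundancy, we have shown the following.
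\begin{itemize}
\item {\bf In case of limited redundancy:} Unless $\NP=\RP$, efficient $t$-resilience is impossible even when $k/t\geq\max\{d,\kappa t/n\}^{1-\epsilon}$. It is impossible at fault fraction $\kappa^{-1+\epsilon}$ under $2t$-redundancy. It is also impossible at fault fraction $\max\{d,\sqrt\kappa\}^{-1+\epsilon}$ when any fixed fraction of the agents determines the minimum point.
\item {\bf In case of ample redundancy:} Efficient $t$-resilience is possible when $k/t\geq1+\min\{d,64\kappa t/n\}$. The bound in terms of $\kappa$ holds for general smooth convex costs and uses only gradients.
\end{itemize}

The hardness proof depends on the penalty on negative coordinates. It does not cover plain least squares, or costs for which every set of $n-k$ agents is strongly convex rather than of quadratic growth. We leave the thresholds for those classes open.

\appendix
\section{Proof of Lemma~\ref{lem:labels}}
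\label{app:labels}

Let $P$ be an irreducible polynomial of degree $m$ over $\F_q$. In characteristic two, it can be found in polynomial time~\cite{shoup1990}. For $f\in\F_q[X]$ of degree less than $m$ and $\sigma\in\F_q$, define
\[
g_\sigma(f)=\Big(f(\sigma),\ (f^{B}\bmod P)(\sigma),\ \dots,\ (f^{B^{r-1}}\bmod P)(\sigma)\Big)\in G.
\]

\begin{fact}[Guruswami, Umans and Vadhan~{\cite[Theorem 3.3]{guv2009}}]
For every set $U$ of at most $B^r$ such polynomials,
\[
\big|\{(\sigma,g_\sigma(f)):\ \sigma\in\F_q,\ f\in U\}\big|\ \geq\ \big(q-(m-1)(B-1)r\big)\,|U|.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Since $B$ and $q$ are powers of two, each map $g_\sigma$ is additive, as observed in~\cite{cheraghchi2010}. Put $z_{\sigma,j}=g_\sigma(X^{j-1})$. The $\sigma$-label of a string $s$ of length $j$ is then $(j,\sigma,g_\sigma(f_s))$, where $f_s=\sum_{l\leq j}s_lX^{l-1}$. Distinct strings of length $j$ give distinct polynomials.

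Suppose that $K$ strings of length $j$ each have more than $q/(2m)\geq2mrB$ of their labels in $Y$. Together, they then have fewer than
\[
|Y|+K(q-2mrB)\ \leq\ K(q-mrB)
\]
distinct labels. This contradicts the fact above.
\end{proof}

\end{document}
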